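\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title{A Nearly Optimal Random Schedule of Iteration Functions\\ for General Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalantari's Centering Triangle Algorithm (CTA) solves a linear system $Ax=b$ of arbitrary rank by iterating a function $F_t$ on the residual. This function is one cycle of the restarted minimal residual method of order $t$ for $H=AA^T$, or for $H=A$ when $A$ is symmetric positive semidefinite. Suppose the ratio of the extreme positive eigenvalues of $H$ is at most $\kappa$. Kalantari's theorem bounds the number of multiplications by $H$ by $O(\kappa\ln\varepsilon^{-1})$. The classical Chebyshev estimate gives $O(\kappa t^{-1}\ln\varepsilon^{-1})$ for $t\le\sqrt\kappa$, and this is sharp when the order is fixed.

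We prove that changing the order between iterations, with no change to the functions $F_t$, removes almost the whole cost of restarting. We construct a random sequence of orders, depending only on $\kappa$, in which every order is $\kappa^{o(1)}$ and the expected number of multiplications is $\kappa^{1/2+o(1)}\ln\varepsilon^{-1}$. The exponent $1/2$ is optimal. If the orders may not exceed $t$, we obtain $O_c\big((\kappa t^{-c}+\kappa^{1/2+o(1)})\ln\varepsilon^{-1}\big)$ for every fixed $c$. The bounds do not depend on the dimensions. They hold for every right-hand side and starting point, with accuracy measured against the least-squares solution if the system is inconsistent. Arithmetic is exact, and the constants are too large for practical use.
\end{abstract}

\section{Introduction}\label{sec1}

This article concerns the worst-case complexity of solving $Ax=b$ by restarted minimal residual iterations. Here $A$ is a nonzero real $m\times n$ matrix of any rank, and the system need not be consistent. We write $x_*$ for the least-squares solution of minimum norm. Let $H=AA^T$; if $A$ is symmetric positive semidefinite (PSD), the choice $H=A$ is also allowed. Let $\kappa^+$ be the largest eigenvalue of $H$ divided by its smallest positive eigenvalue. Arithmetic is exact throughout.

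The {\it Centering Triangle Algorithm} (CTA) of Kalantari \cite{Kal} is built on the iteration functions
\begin{equation}\label{Ft}
F_t(r)=r-\sum_{i=1}^t\alpha_{t,i}(r)H^ir,\qquad t=1,2,\dots,
\end{equation}
whose coefficients minimize $\|F_t(r)\|$. If $r=b-Ax$, then $F_t(r)=b-Ax'$, where
\begin{equation}\label{xupdate}
x'=x+\begin{cases}
\sum_{i=1}^t\alpha_{t,i}(r)H^{i-1}r,&\text{if }H=A,\\
\sum_{i=1}^t\alpha_{t,i}(r)A^TH^{i-1}r,&\text{if }H=AA^T.
\end{cases}
\end{equation}
We call this a {\it step of order $t$}. It is one cycle of GMRES($t$) \cite{SS} for $H$, or equivalently of MINRES \cite{PS} restarted after $t$ iterations. It takes $t$ multiplications by $H$.

\begin{definition}\label{def1}
A {\it schedule} is a sequence of orders $t_1,t_2,\dots$. From $r_0=b-Ax_0$ it generates the residuals $r_k=F_{t_k}(r_{k-1})=b-Ax_k$. The {\it cost} of computing $x_k$ is $t_1+\dots+t_k$. We call $x_k$ an {\it $\varepsilon$-approximate solution} if
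\[
\|Ax_k-Ax_*\|\le\varepsilon\|Ax_0-Ax_*\|.
\]
For a consistent system this says $\|r_k\|\le\varepsilon\|r_0\|$.
\end{definition}

The main theorem of \cite[Section 4.3]{Kal} states that $O(\kappa^+t^{-1}\ln\varepsilon^{-1})$ iterations of $F_t$ suffice for a consistent system. The resulting cost is $O(\kappa^+\ln\varepsilon^{-1})$. A better estimate is classical. If $T_t$ is the Chebyshev polynomial of degree $t$, each step multiplies the norm of the residual by at most $1/T_t\big(\frac{\kappa^++1}{\kappa^+-1}\big)$. Greenbaum \cite{Gr} showed that a single step can attain this factor. The reduction never improves from one step of order $t$ to the next (Forsythe \cite{Fo}, Vecharynski and Langou \cite{VL}), so on her example every step attains it. Hence the worst-case cost at a fixed order $t\le\sqrt{\kappa^+}$ is
\begin{equation}\label{fixed}
\Theta\big(\kappa^+t^{-1}\ln\varepsilon^{-1}\big).
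\end{equation}

Without restarts, MINRES has cost $O(\sqrt{\kappa^+}\ln\varepsilon^{-1})$. So does Richardson's iteration with Chebyshev step sizes \cite{Yo}, whose steps do not minimize the residual. No schedule can do better in the worst case: after cost $D$ the residual is at least as long as $F_D(r_0)$, and Greenbaum's example applies with $t=D$. Derezi\'nski, Epperly and Meyer \cite{DEM} recently extended this lower bound to all randomized matrix-vector algorithms. By (\ref{fixed}), a fixed order reaches the optimal cost only when it is comparable to $\sqrt{\kappa^+}$ or larger.

There is much experimental evidence that varying the order helps. Adaptive rules were proposed by Joubert \cite{Jo} and by Zhang and Nodera \cite{ZN}. Baker, Jessup and Kolev \cite{BJK} lower the order gradually and then reset it, and they give heuristic explanations based on the symmetric case. Pronzato, Wynn and Zhigljavsky \cite{PWZ} report a large speedup from switching between orders one and two in restarted conjugate gradients. The experiments in \cite{Kal} also move the order up and down. The bound given there for such cycles multiplies the bounds for the individual steps, and an argument of that kind cannot beat (\ref{fixed}) with orders at most $t$. We know of no earlier worst-case bound that improves the growth rate in (\ref{fixed}) by the choice of orders alone.

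\subsection{Summary of the Results}

For $K\ge3$ and a sufficiently large absolute constant $C$, put
\begin{equation}\label{W}
W(K)=\exp\big(C(\ln K)^{5/6}(\ln\ln K)^{1/3}\big)=K^{o(1)}.
\end{equation}
Our main result is Theorem \ref{main}. It gives a random schedule whose distribution depends only on $K$ and whose orders are at most $W(K)$. For all $A$, $b$, $x_0$ and $\varepsilon\le1/2$, the expected cost of an $\varepsilon$-approximate solution is at most
\[
W(K)\Big(\sqrt K+\frac{\kappa^+}{\sqrt K}\Big)\ln\varepsilon^{-1}.
\]
The table compares the costs, without the factor $\ln\varepsilon^{-1}$, when a bound $\kappa\ge\kappa^+$ is given.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & orders at most $t\le\sqrt\kappa$ & orders at most $W(\kappa)$\\ \hline
Kalantari \cite{Kal} & $O(\kappa)$ & $O(\kappa)$\\ \hline
Best fixed order & $\Theta(\kappa/t)$ & $\kappa^{1-o(1)}$\\ \hline
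This article, in expectation & $O_c(\kappa/t^c+\kappa^{1/2+o(1)})$ for every $c$ & $\kappa^{1/2+o(1)}$\\ \hline
\end{tabular}
\end{center}

Section \ref{sec2} studies a step of CTA in a one-parameter family of norms. The step is optimal in all of them at once, and this controls the zeros of its residual polynomial at every scale.

Section \ref{sec3} introduces {\it sweeps}, in which the order first descends and then ascends. The descent resembles the rule of \cite{BJK}. Its purpose is to damp the upper part of the spectrum, so that later exact steps act on the lower part. That idea also underlies the gradient methods of \cite{DDRT,GS}, where the damping steps can be chosen freely. Here every step is an exact minimization, and some of the upper spectrum may survive. We show that, unless the residual is halved, the ascent can be stopped when the surviving part lies in a few dyadic intervals. Steps of somewhat higher order then cancel those intervals. The next sweep can therefore repeat the process at a smaller scale.

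Section \ref{sec4} deduces that some short sequence of sweeps halves any given residual. There are so few sweeps that they can be drawn at random. The section also gives a deterministic version for $K\ge\kappa^+$, which tries all short sequences and keeps the best.

\section{CTA in Shifted Norms}\label{sec2}

\subsection{Residual Polynomials}

Any residual splits as $b-Ax=(b-Ax_*)+A(x_*-x)$. The first term lies in the null space of $H$, and the second in its range. The function $F_t$ fixes the first term and acts on the second as if the first were absent. Definition \ref{def1} involves only the second term. We may therefore restrict $H$ to its range, and {\it we assume from now on that $H$ is positive definite}. Its extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$.

Consider a step $r'=F_t(r)$ with $r'\neq0$. Then $r$ has nonzero components in at least $t+1$ eigenspaces. Write $r'=p(H)r$ with $p(0)=1$. The minimization in (\ref{Ft}) is equivalent to
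\begin{equation}\label{orth}
r^THq(H)p(H)r=0\qquad\text{whenever }\deg q<t.
\end{equation}
So $p$ is an orthogonal polynomial of degree $t$ for the form $(f,g)\mapsto r^THf(H)g(H)r$. We use three standard facts \cite[Chapter III]{Sz}.
\begin{itemize}
\item The zeros $\theta_1<\dots<\theta_t$ of $p$ are simple and lie in $(\lambda_{\min},\lambda_{\max})$.
\item The zeros of the polynomial of $F_{t-1}$ at the same $r$ interlace those of $p$.
\item A positive measure with at least $t+1$ support points has a Gauss rule with $t+1$ nodes in the convex hull of its support. The rule has positive weights and is exact up to degree $2t+1$.
\end{itemize}

\begin{definition}
For $a\ge0$ let $\langle z,z'\rangle_a=z^TH(H+aI)^{-1}z'$, with norm $\|\cdot\|_a$. The {\it length} and the {\it gain} of the step are
\[
\ell=\sum_{i=1}^t\frac1{\theta_i},\qquad d(a)=\ln\frac{p(-a)\|r\|_a}{\|r'\|_a}.
\]
\end{definition}

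Note that $\|\cdot\|_0$ is the Euclidean norm. From $p(\lambda)=\prod_i(1-\lambda/\theta_i)$ we get
\begin{equation}\label{elem}
1+a\ell\le p(-a)\le e^{a\ell},
\end{equation}
\begin{equation}\label{damp}
0\le p(\lambda)\le e^{-\lambda\ell}\quad\text{for }0\le\lambda\le\theta_1,\text{ and in particular for }0\le\lambda\le1/\ell.
\end{equation}

\subsection{Relating the Gains of Consecutive Steps}

For $a=0$, the monotonicity in part (iii) below is the property from \cite{Fo,VL} used in the introduction. A version of the angle formula appears in \cite[equation (5)]{CST}. The extension to $a>0$ reflects the shift invariance of Krylov subspaces.

\begin{lemma}\label{gain}
Let $r'=F_t(r)\ne0$ and $a\ge0$.

(i) If $\deg q\le t$, then $\|q(H)r\|_a\ge e^{-d(a)}|q(-a)|\,\|r\|_a$, with equality for $q=p$.

(ii) $2d(a)\ge\ln p(-a)+\lambda_{\min}\ell$.

(iii) Let $r''=F_{t'}(r')\neq0$, where $t'\le t$, and let $d'$ be the gain of this step. The cosine of the angle between $r$ and $r''$ in $\langle\cdot,\cdot\rangle_a$ is $e^{d'(a)-d(a)}$. In particular, $d'(a)\le d(a)$.
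\end{lemma}

\begin{proof}
Let $\deg q\le t$. Applying (\ref{orth}) to $(q(\lambda)-q(-a))/(\lambda+a)$ gives the first equality in
\begin{equation}\label{repr}
\langle q(H)r,r'\rangle_a=q(-a)\langle r,r'\rangle_a=\frac{q(-a)}{p(-a)}\|r'\|_a^2.
\end{equation}
The second equality follows from the first with $q=p$.

(i): Apply the Cauchy--Schwarz inequality to (\ref{repr}).

(ii): Let $\xi_0<\dots<\xi_t$ and $\omega_0,\dots,\omega_t$ be the nodes and weights of the Gauss rule for the functional $f\mapsto\langle r,f(H)r\rangle_a$. Let $q_0,\dots,q_t$ be the Lagrange polynomials of these nodes. By (\ref{repr}),
\[
\omega_ip(\xi_i)=q_i(-a)\|r'\|_a^2/p(-a).
\]
The sign of $q_i(-a)$ is $(-1)^i$. Thus $p$ alternates in sign at the nodes, and $\xi_0<\theta_1$. Moreover $q_0(-a)\ge1$ and $\omega_0\le\|r\|_a^2$. Using (\ref{damp}),
\[
p(-a)e^{-2d(a)}=\frac{\|r'\|_a^2}{p(-a)\|r\|_a^2}\le p(\xi_0)\le e^{-\lambda_{\min}\ell}.
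\]

(iii): Let $q$ be the polynomial of the second step. The left side of (\ref{repr}) is then $\langle r,r''\rangle_a$. Divide by $\|r\|_a\|r''\|_a$.
\end{proof}

\subsection{Slow Sequences of Steps}

From here to the end of Section \ref{sec3}, $L$ is an integer with $L\ge L_0$, where $L_0$ is a large absolute constant. We put $K=2^L$ and {\it assume that the spectrum of $H$ lies in $[1/K,1]$}. The function $\lambda/(\lambda+a)$ varies by a factor of at most $K$ on this interval. Hence for all nonzero $z,z'$,
\begin{equation}\label{norms}
\|z\|_a/\|z'\|_a\le\sqrt K\,\|z\|/\|z'\|.
\end{equation}

A finite sequence of consecutive steps is {\it slow} if all its residuals have norm in $[1/2,1]$. We write $t_k,p_k,\ell_k,d_k$ for the order, polynomial, length and gain of its $k$-th step.

\begin{lemma}\label{slow}
A slow sequence has the following properties.

(i) $|p_k|\le K^{t_k}$ on $[0,1]$, $\ell_k\ge1$, and $\sum_k\ell_k\le2K$.

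(ii) If $a>0$ and $j\ge2L$ consecutive steps satisfy $d_k(a)\ge1$, their total length is at least $j/(2a)$.

(iii) If the orders are nonincreasing and $\ell_j\ge y>0$, then $d_k(7/y)\ge1$ for all $k\le j$.

(iv) If the orders are nonincreasing, $v>0$ and $\ln p_1(-v)\le2L$, then $0\le d_k(a)\le3L$ and $\ln p_k(-a)\le6L$ for all $k$ and all $a\in[0,v]$.
\end{lemma}

\begin{proof}
(i): The first two claims hold because the zeros lie in $[1/K,1]$. By Lemma \ref{gain}(ii), $\sum\ell_k\le2K\sum d_k(0)\le2K\ln2$.

(ii): By telescoping and (\ref{norms}), any set of consecutive steps satisfies
\begin{equation}\label{tele}
\sum d_k(a)\le\sum\ln p_k(-a)+\ln(2\sqrt K)\le\sum\ln p_k(-a)+L.
\end{equation}
With (\ref{elem}) this gives $j\le a\sum\ell_k+L$.

(iii): Lemma \ref{gain} and (\ref{elem}) give $d_k(7/y)\ge d_j(7/y)\ge\frac12\ln8>1$.

(iv): By Lemma \ref{gain}(iii) and (\ref{tele}), $d_k(a)\le d_1(a)\le\ln p_1(-v)+L\le3L$. The other bounds follow from Lemma \ref{gain}(ii).
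\end{proof}

\section{Variable-Order CTA}\label{sec3}

\subsection{Sweeps}\label{sec3.1}

Define
\[
J=\big\lceil L^{1/6}(\ln L)^{-1/3}\big\rceil,\qquad M=2^{\lceil L/J\rceil},\qquad R=2(L+5)^{\lceil100J\sqrt L\,\rceil}.
\]
Let $U$ and $P$ be the least powers of two with $U\ge L^3$ and $P^2\ge KMR^{15J}$. These choices give
\begin{equation}\label{sizes}
\ln M+J\ln R=O\big(L^{5/6}(\ln L)^{1/3}\big).
\end{equation}
Since $L$ is large, it follows that $ML^3\le P\le K$. We will also use $R\ge L^{100}$ without comment, to absorb constants and powers of $L$.

\begin{definition}\label{sweepdef}
A {\it size} is a power of two $\nu$ with $ML^3\le\nu\le P$. The {\it full sweep} of size $\nu$ is the following finite schedule.

1. {\it Descent.} For $s=M,M/2,\dots,2,1$, take a run of $\nu/s$ steps of order $Rs$.

2. {\it Ascent.} For $t=1,2,\dots,R$, take a run of $\nu$ steps of order $t$.

\noindent A {\it sweep} of size $\nu$ is the full sweep stopped after step $j$ of one of the runs of the ascent. Here $j\le\nu$ must have the form $u2^i$, with integers $1\le u\le2U$ and $i\ge0$. The set of all sweeps of all sizes is denoted by $\Sigma$.
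\end{definition}

A full sweep is itself a sweep. Every order in a sweep is at most $RM$, and
\begin{equation}\label{count}
|\Sigma|\le2UR(L+1)^2\le R^2.
\end{equation}
The cost of a sweep of size $\nu$ is at most
\begin{equation}\label{cost}
R\nu(1+\log_2M)+\nu R(R+1)/2\le R^2\nu.
\end{equation}

A {\it band} is an interval $I_\beta=(\beta/2,\beta]$ with $\beta\in\{1,\frac12,\frac14,\dots,\frac1K\}$. The $L+1$ bands cover the spectrum. For $X\subseteq\mathbb R$, let $r[X]$ be the projection of $r$ on the eigenspaces of $H$ with eigenvalues in $X$.

\begin{definition}
Let $\nu$ be a size, $v\in[1/K,1]$, and $\cB$ a set of bands. Put $X=[0,v]\cup\bigcup_{I\in\cB}I$. A vector $r$ is {\it $(\nu,v,\cB)$-confined} if
\[
\|r[X^c]\|\le e^{-R^3\nu}.
\]
\end{definition}

The goal of this section is to pass from one confined residual to another, reducing $\nu$ by a factor $M$ while almost preserving $\nu^2/v$. We will work under the following hypothesis.
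\begin{quote}
{\bf (S)} The residual $r$ is $(\nu,v,\cB)$-confined, $|\cB|\le100J\sqrt L$, and the full sweep of size $\nu$ starting at $r$ is slow.
\end{quote}

\subsection{An Auxiliary Lemma on Confined Residuals}

The next lemma says that a step of order $Rs$ does about as well as a step of order $s$ would do on a spectrum contained in $[0,v]$.

\begin{lemma}\label{filter}
Assume (S).

(i) Every residual $z$ of the full sweep satisfies $\|z[X^c]\|\le e^{-R^3\nu/2}$.

(ii) For $s\in\{1,2,4,\dots,M\}$, every step of order $Rs$ in the full sweep satisfies $d(v/s^2)\ge1$.
\end{lemma}

\begin{proof}
(i): By Lemma \ref{slow}(i) and (\ref{cost}), $\|z[X^c]\|\le K^{R^2\nu}e^{-R^3\nu}\le e^{-R^3\nu/2}$.

(ii): Put $a=v/s^2$. We construct a polynomial $q$ of degree at most $Rs$ such that
\begin{equation}\label{qprops}
q(-a)\ge1,\qquad |q|\le\tfrac19\ \text{ on }X,\qquad |q|\le(4K)^{\deg q}\ \text{ on }[0,1].
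\end{equation}
Begin with $q(\lambda)=T_{2s}(1-2\lambda/v)/T_{2s}(1+2/s^2)$. By convexity, the denominator is at least $1+T_{2s}'(1)\cdot2/s^2=9$. On $[0,1]$ the numerator is at most $(4/v)^{2s}$ in absolute value. So (\ref{qprops}) holds with $[0,v]$ in place of $X$.

Now treat the bands $I_\beta\in\cB$ with $\beta>v$ in increasing order. If the current degree is $g$, multiply $q$ by $(1-\lambda/\beta)^{(L+4)g}$. The function $|1-\lambda/\beta|$ is at least $1$ at $-a$, at most $1$ on $[0,\beta]$, and at most $K$ on $[0,1]$. Hence the bounds already obtained remain true. On $I_\beta$ the new polynomial is bounded by $(4K)^g2^{-(L+4)g}=4^{-g}<1/9$. Each band multiplies the degree by $L+5$, so the final degree is at most $2s(L+5)^{|\cB|}\le Rs$.

Let $z$ be the residual before the step. By (\ref{qprops}), (\ref{norms}), part (i) and $s\le\nu$,
\[
\|q(H)z\|_a\le\Big(\tfrac19+(4K)^{R\nu}\cdot2\sqrt K\,e^{-R^3\nu/2}\Big)\|z\|_a\le\tfrac29\|z\|_a.
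\]
Lemma \ref{gain}(i) gives $d(a)\ge\ln(9/2)>1$.
\end{proof}

\subsection{The Residual after the Descent}

By (\ref{damp}), a step damps the eigenvalues below the reciprocal of its length. Lemma \ref{filter} bounds lengths only from below, and unexpectedly long steps may amplify bands that we wish to damp. In the next lemma such steps make the exponent $E$ smaller, but they make the total length $S$ larger by the same factor.

\begin{lemma}\label{descent}
Assume (S), and let $\bar r$ be the residual at the end of the descent. There are numbers $S$ and $y$ with
\[
\frac{\nu M}{8v}\le S\le2K,\qquad 0<y\le\frac{140LS}{\nu},
\]
such that, with $E=\nu^2/(L^2vS)$,
\[
\|\bar r[I_\beta]\|\le e^{-E}\qquad\text{for every band with }2E/S\le\beta\le1/y.
\]
\end{lemma}

\begin{proof}
Put $\nu_0=\nu/M\ge L^3$ and $k_1=\nu-\nu_0$. Number the steps of the descent from $1$. The run of order $Rs$ consists of the steps $j$ with $\nu/s-\nu_0<j\le2\nu/s-\nu_0$. By Lemmas \ref{filter}(ii) and \ref{slow}(ii), its total length is at least $\nu s/(2v)$. For $0\le k\le k_1$ define
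\[
Z_k=\sum_{j>k}\ell_j,\qquad y_k=\max_{j>k}\ell_j,
\]
where $j$ ranges over the descent. Take the largest $s\in\{1,2,4,\dots,M\}$ with $\nu/s\ge k+\nu_0$. The run of order $Rs$ comes after step $k$, and $s\ge\nu/(2(k+\nu_0))$. Therefore
\begin{equation}\label{Z}
Z_k\ge\frac{\nu^2}{4v(k+\nu_0)}.
\end{equation}

Let $g=\lfloor\nu_0/(L+2)\rfloor$, so that $g\ge\nu_0/(2L)\ge2L$. The sequence $y_k$ is nonincreasing, and $1\le y_k\le2^{L+1}$ by Lemma \ref{slow}(i). Thus the ratios $y_{ig}/y_{(i+1)g}$, $i=0,\dots,L+1$, cannot all exceed $2$. Choose $k_0\ge0$ with $k_0+g\le\nu_0$ and $y_{k_0}\le2y_{k_0+g}$. Set
\[
S=Z_{k_0},\qquad y=y_{k_1}.
\]
The bounds on $S$ follow from (\ref{Z}) and Lemma \ref{slow}(i). We claim that
\begin{equation}\label{yk}
(k+\nu_0)y_k\le140LS\qquad\text{for }k_0\le k\le k_1.
\end{equation}
Suppose $k\ge k_0+g$. By Lemma \ref{slow}(iii), the steps $k_0+1,\dots,k$ have gain at least $1$ at $a=7/y_k$. Lemma \ref{slow}(ii) then gives $S\ge(k-k_0)y_k/14$. Also $k+\nu_0\le(k-k_0)+2\nu_0\le5L(k-k_0)$. Hence $(k+\nu_0)y_k\le70LS$. For $k_0\le k<k_0+g$, combine this bound at $k_0+g$ with $y_k\le2y_{k_0+g}$. This proves (\ref{yk}), and the case $k=k_1$ is the bound on $y$.

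Now let $2E/S\le\beta\le1/y$. Let $k$ be the least index in $[k_0,k_1]$ with $\beta y_k\le1$. Every later step of the descent satisfies (\ref{damp}) on $I_\beta$, and the residual after $k$ steps has norm at most $1$. So $\|\bar r[I_\beta]\|\le e^{-\beta Z_k/2}$. If $k=k_0$, then $\beta Z_k/2=\beta S/2\ge E$. Otherwise $\beta>1/y_{k-1}$, and (\ref{Z}) and (\ref{yk}) give
\[
\frac{\beta Z_k}2\ge\frac{\nu^2}{16v(k-1+\nu_0)y_{k-1}}\ge\frac{\nu^2}{2240LvS}\ge E.\qedhere
\]
\end{proof}

\subsection{The Residuals in a Run of Fixed Order}

Lemma \ref{descent} says nothing about the bands between $1/y$ and $v$. We handle them with a long run of one order. By a theorem of Zhuk, the residual polynomials of an infinite run converge along the even and the odd steps; see \cite[Section 1.3 and Lemma 2.1]{CST}. We need a coarser form of this stability which holds after a bounded number of steps, uniformly in $H$ and $r$.

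\begin{lemma}\label{run}
Let $v\in[1/K,1]$ and $a_0>0$. Let $\mu\ge4LU$ be a power of two, and put $w=\mu/(2U)$. Consider a slow sequence of $\mu$ steps of the same order, with
\[
\ln p_1(-v)\le2L,\qquad d_\mu(a_0)\ge1.
\]
Then there are an integer $u\in[1,2U]$ and a set $\cC$ of at most $100\sqrt L$ bands with the following property. If a band $I_\beta\notin\cC$ meets $[0,v]$, then $\beta\le v$, and the residual $\hat r$ after $uw$ steps satisfies
\begin{equation}\label{runbound}
\|\hat r[I_\beta]\|\le\exp\Big(-\frac w4\min\{1,\beta/a_0\}\Big).
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1: a block in which the gains are almost constant.} Let $\cA$ be the set of numbers $2^{-i}\le v$ with $0\le i\le L$. For $a\in\cA$, the sequence $d_k(a)$ is nonincreasing and lies in $[0,3L]$, by Lemmas \ref{gain}(iii) and \ref{slow}(iv). Divide the run into $U$ blocks of $2w$ steps. In some block, $\sum_{a\in\cA}d_k(a)$ drops by at most $3L(L+1)/U\le4/L$. In that block each $d_k(a)$, $a\in\cA$, varies by at most $4/L$. Let $\hat r$ be the residual at its midpoint. It is reached after $uw$ steps for some odd $u<2U$.

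Divide the block into $w$ consecutive pairs of steps. Since $w$ is even, the midpoint falls between two pairs. To the pair $(k,k+1)$ associate the polynomial $G=p_kp_{k+1}$ and the function
\[
h_G(a)=\ln\frac{G(-2a)}{G(-a)}=\sum_\theta\ln\frac{\theta+2a}{\theta+a}.
\]
Here $\theta$ ranges over the zeros of $G$, with multiplicity. The function $h_G$ is nonnegative and increasing.

Let $z$ be the residual before the pair, and suppose $a,2a\in\cA$. By Lemma \ref{gain}(iii), the cosine between $z$ and $G(H)z$ in $\langle\cdot,\cdot\rangle_a$ is at least $e^{-4/L}$. Thus $G(H)z=\gamma(z+z')$ with $\gamma>0$ and $\|z'\|_a\le3L^{-1/2}\|z\|_a$. The norms $\|\cdot\|_a$ and $\|\cdot\|_{2a}$ differ by a factor of at most $\sqrt2$. So for both $a'=a$ and $a'=2a$,
\[
\ln G(-a')-d_k(a')-d_{k+1}(a')=\ln\frac{\|G(H)z\|_{a'}}{\|z\|_{a'}}=\ln\gamma+O(L^{-1/2}),
\]
with an absolute implied constant. Subtracting the two equations eliminates $\gamma$. Since $L$ is large, any two pairs $G,G'$ of the block satisfy
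\begin{equation}\label{stable}
|h_G(a)-h_{G'}(a)|\le\frac1{800}\qquad\text{whenever }a,2a\in\cA.
\end{equation}

{\it Step 2: the exceptional bands.} Let $G_1$ belong to the first pair. Call $\beta\in\cA$ exceptional if $\beta\le v/4$ and $h_{G_1}(2\beta)-h_{G_1}(\beta)\ge1/400$. Let $\beta_1<\dots<\beta_j$ be the exceptional values. Since $\beta_{i+1}\ge2\beta_i$, induction gives $h_{G_1}(2\beta_i)\ge i/400$. The sum of $h_{G_1}(a)$ over all $a\in\cA$ with $a\le v/2$ telescopes, and is at most $\ln G_1(-v)$. By Lemma \ref{slow}(iv),
\[
\frac{j^2}{800}\le\sum_{i=1}^jh_{G_1}(2\beta_i)\le\ln G_1(-v)\le12L.
\]
So $j\le98\sqrt L$. Let $\cC$ consist of the bands $I_{\beta_i}$ and the at most three bands with $v/4<\beta<2v$. Then $|\cC|\le100\sqrt L$.

{\it Step 3: the other bands.} Suppose $I_\beta\notin\cC$ meets $[0,v]$. Then $\beta\le v/4$ and $\beta$ is not exceptional. By (\ref{stable}), every pair $G$ of the block satisfies
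\[
\frac1{200}\ge h_G(2\beta)-h_G(\beta)=\sum_\theta\ln\Big(1+\frac{\theta\beta}{(\theta+2\beta)^2}\Big).
\]
The fraction lies between $\frac19\min\{\theta/\beta,\beta/\theta\}$ and $\frac18$, and $\ln(1+\zeta)\ge0.9\zeta$ for $0\le\zeta\le\frac18$. Hence
\begin{equation}\label{far}
\sum_\theta\min\{\theta/\beta,\beta/\theta\}\le\frac1{20}.
\end{equation}
If $G$ has no zero in $[0,\beta]$, then $h_G(\beta)\le\sum\beta/\theta\le1/20$. If it has one, then $h_G(\beta)\ge\ln(3/2)$. By (\ref{stable}), the same alternative holds for all pairs of the block.

In the first alternative, (\ref{damp}) applies on $I_\beta$ to the $w$ steps before the midpoint. All of them have $d_k(a_0)\ge d_\mu(a_0)\ge1$, so their total length is at least $w/(2a_0)$ by Lemma \ref{slow}(ii). This gives $\|\hat r[I_\beta]\|\le e^{-\beta w/(4a_0)}$.

In the second alternative, let $\lambda\in I_\beta$. By (\ref{far}), each zero $\theta\le\beta$ has $|1-\lambda/\theta|\ge9$, and the product of the factors $1-\lambda/\theta$ with $\theta>\beta$ is at least $19/20$. So $|G(\lambda)|>e^2$. The $w/2$ pairs after the midpoint therefore multiply $\|\hat r[I_\beta]\|$ by at least $e^w$. The residual at the end of the block has norm at most $1$, so $\|\hat r[I_\beta]\|\le e^{-w}$. In both cases (\ref{runbound}) holds.
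\end{proof}

\subsection{Relating the Residuals before and after a Sweep}

\begin{theorem}\label{onesweep}
Assume (S) and $\nu^2/v\ge KMR^9$. Then some sweep of size $\nu$ takes $r$ to a $(\nu',v',\cB')$-confined residual, where
\[
\nu'\le\frac\nu M,\qquad \frac{\nu'^2}{v'}\ge R^{-15}\,\frac{\nu^2}v,\qquad |\cB'|\le|\cB|+100\sqrt L.
\]
\end{theorem}

\begin{proof}
{\it Step 1: the new parameters.} Take $S$, $y$ and $E$ from Lemma \ref{descent}. The two bounds on $S$ give
\[
MR^8\le E\le\nu/M.
\]
Let $v'=2E/S$. Then $1/K\le v'\le16v/M^2\le v$. Let $\nu'$ be the largest power of two not exceeding $E/R^7$. Then $MR/2\le\nu'\le\nu/M$, so $\nu'$ is a size. Moreover,
\[
\frac{\nu'^2}{v'}\ge\frac{ES}{8R^{14}}=\frac{\nu^2}{8L^2R^{14}v}\ge R^{-15}\,\frac{\nu^2}v.
\]

{\it Step 2: the first runs of the ascent.} Let $\tau$ be the least order whose run in the ascent ends with a step satisfying $d(v)\ge1$. It exists, because the order $R$ qualifies by Lemma \ref{filter}(ii). We claim that for each $t\le\tau$, the first polynomial $p$ of the run of order $t$ satisfies
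\begin{equation}\label{first}
\ln p(-v)\le2L.
\end{equation}
For $t=1$ we have $p(-v)\le1+K$. For $t>1$, let $z$ be the residual at the start of the run, and let $\hat p$ be the polynomial of $F_{t-1}$ at $z$. Note that $\|F_{t-1}(z)\|\ge\|F_t(z)\|>0$. The last step of the previous run has $d(v)<1$. By Lemma \ref{gain}(iii), so does the step $z\mapsto F_{t-1}(z)$, and Lemma \ref{gain}(ii) gives $\hat p(-v)\le e^2$. By interlacing,
\[
p(-v)\le(1+v/\theta_1)\,\hat p(-v)\le(1+K)e^2.
\]
This proves (\ref{first}). By Lemma \ref{slow}(iv), every step of these runs satisfies
\begin{equation}\label{harm}
|p_k(\lambda)|\le p_k(-v)\le e^{6L}\qquad\text{for }0\le\lambda\le v.
\end{equation}

{\it Step 3: where to stop.} Call a step of the ascent {\it long} if its length exceeds $y$. Let $\mu_0$ be the largest power of two not exceeding $E/R^2$. Then $4LU\le\mu_0\le\nu$. We apply Lemma \ref{run} in one of two ways. In both, (\ref{first}) supplies the hypothesis on the first polynomial.

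Case 1: some run of order at most $\tau$ has a long step at position $\mu_0$ or later. Take the first such run. By Lemma \ref{slow}(iii), its step number $\mu_0$ has $d(7/y)\ge1$. Apply Lemma \ref{run} to its first $\mu_0$ steps, with $a_0=7/y$. For $\beta>1/y$ we have
\[
\frac w4\min\{1,\beta/a_0\}\ge\frac{\mu_0}{56U}\ge\frac E{R^3}.
\]

Case 2: there is no such run. Apply Lemma \ref{run} to all $\nu$ steps of the run of order $\tau$, with $a_0=v$. For $1/y<\beta\le v$, the bound on $y$ gives
\[
\frac w4\min\{1,\beta/a_0\}\ge\frac\nu{8Uyv}\ge\frac{\nu^2}{1120ULvS}\ge\frac E{R^3}.
\]

In either case, stop the full sweep at the residual $\hat r$ given by Lemma \ref{run}. This is a sweep in the sense of Definition \ref{sweepdef}, because $w$ is a power of two and $u\le2U$. In each run of its ascent, long steps occur only among the first $\mu_0$ positions. So the sweep contains at most $R\mu_0$ long steps.

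{\it Step 4: the new residual is confined.} Let $\cB'=\cB\cup\cC$. Consider a band $I_\beta\notin\cC$ that meets $(v',v]$, so that $v'<\beta\le v$. If $\beta>1/y$, then $\|\hat r[I_\beta]\|\le e^{-E/R^3}$ by Step 3. If $\beta\le1/y$, then Lemma \ref{descent} applies to $I_\beta$. By (\ref{damp}), only long steps of the ascent can increase the component in this band. So (\ref{harm}) gives
\[
\|\hat r[I_\beta]\|\le e^{-E+6LR\mu_0}\le e^{-E/2}.
\]

Let $X'=[0,v']\cup\bigcup_{I\in\cB'}I$. An eigenvalue outside $X'$ lies either in one of the bands just considered or outside $X$. With Lemma \ref{filter}(i) we obtain
\[
\|\hat r[(X')^c]\|\le(L+1)e^{-E/R^3}+e^{-R^3\nu/2}\le e^{-E/R^4}\le e^{-R^3\nu'}.\qedhere
\]
\end{proof}

\section{Convergence Properties of Variable-Order CTA}\label{sec4}

\subsection{Halving the Residual}

\begin{theorem}\label{halve}
Let $K=2^L$ with $L\ge L_0$, and let the spectrum of $H$ lie in $[1/K,1]$. For every $r$ there is a sequence of $J$ sweeps from $\Sigma$ that takes $r$ to a residual of norm at most $\|r\|/2$.
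\end{theorem}

\begin{proof}
The functions $F_t$ are homogeneous, so we may assume $\|r\|=1$. Suppose no such sequence exists. Steps never increase the norm. Hence every sequence of at most $J$ sweeps starting at $r$ is slow.

We show by induction on $i\le J$ that some sequence of $i$ sweeps leads to a $(\nu_i,v_i,\cB_i)$-confined residual with
\[
\nu_i\le P/M^i,\qquad \nu_i^2/v_i\ge P^2R^{-15i},\qquad |\cB_i|\le100i\sqrt L.
\]
For $i=0$, the vector $r$ is $(P,1,\emptyset)$-confined. Suppose the claim holds for some $i<J$. Appending the full sweep of size $\nu_i$ gives a sequence of at most $J$ sweeps, so (S) holds. Also $\nu_i^2/v_i\ge KMR^{15}$, by the choice of $P$. Theorem \ref{onesweep} gives the claim for $i+1$.

For $i=J$ we get $\nu_J\le P/M^J\le P/K\le1$. This is impossible, because every size is at least $ML^3$.
\end{proof}

\subsection{An Algorithm Based on Random Sweeps}

The sweeps in Theorem \ref{halve} depend on $H$ and $r$. Algorithm \ref{alg} does not try to identify them. It produces a sequence of iterates and may be stopped at any time.

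\begin{algorithm}[!htb]
\SetAlgoNoLine
\KwIn{$A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $x_0\in\mathbb R^n$, $K\ge3$.}
$L\gets\max\{L_0,\lceil\log_2K\rceil\}$, \ $x\gets x_0$, \ $r\gets b-Ax_0$\;
form the set $\Sigma$ of Definition \ref{sweepdef} for this $L$\;
\While{$Hr\neq0$}{
draw a sweep uniformly from $\Sigma$, independently of earlier draws\;
\lFor{each order $t$ of the sweep in turn}{update $x$ by (\ref{xupdate}) and set $r\gets F_t(r)$}
}
\caption{Variable-order CTA.}\label{alg}
\end{algorithm}

\begin{theorem}\label{main}
There is an absolute constant $C$ in (\ref{W}) for which the following holds. Let $A\neq0$, $b$ and $x_0$ be arbitrary. Let $H=AA^T$, or let $H=A$ if $A$ is symmetric PSD. Let $K\ge3$ and $\varepsilon\in(0,1/2]$.

\noindent(I) The distribution of the schedule of Algorithm \ref{alg} depends only on $K$, and all its orders are at most $W(K)$.

\noindent(II) The expected cost of reaching an $\varepsilon$-approximate solution is at most
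\[
W(K)\Big(\sqrt K+\frac{\kappa^+}{\sqrt K}\Big)\ln\varepsilon^{-1}.
\]

\noindent(III) Suppose $K\ge\kappa^+$. Consider the deterministic method which, in each round, applies every sequence of $J$ sweeps to the current iterate and keeps a result with the smallest residual. It reaches an $\varepsilon$-approximate solution at cost at most $W(K)\sqrt K\ln\varepsilon^{-1}$, including the cost of the discarded sequences.
\end{theorem}

\begin{proof}
Replacing $K$ by $2^L$ changes it by a bounded factor, which affects only $C$. So assume $K=2^L$. As in Section \ref{sec2}, restrict $H$ to its range. Scaling $H$ does not change $F_t$, so assume $\lambda_{\max}=1$ and $\lambda_{\min}=1/\kappa^+$.

\noindent(I): The set $\Sigma$ depends only on $K$. The orders are at most $RM$, and (\ref{sizes}) applies.

\noindent(II): We reduce to a matrix with spectrum in $[1/K,1]$. Put
\[
a=\frac1{K-1},\qquad \widetilde H=\frac{H+aI}{1+a},\qquad \Gamma=\big(H(H+aI)^{-1}\big)^{1/2}.
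\]
Then $\widetilde H$ has its spectrum in $[1/K,1]$, and $\|\Gamma z\|=\|z\|_a$. Let $\widetilde F_t$ be the iteration functions of $\widetilde H$. By definition, $\widetilde F_t(\Gamma r)$ is the shortest vector $\Gamma q(H)r$ with $\deg q\le t$ and $q(-a)=1$. If $F_t(r)\ne0$, Lemma \ref{gain}(i) shows that this vector is $\Gamma F_t(r)/p(-a)$.

Let $\tilde r_k$ be generated from $\tilde r_0=\Gamma r_0$ by the functions $\widetilde F_t$, under the same schedule as $r_k$. As long as $r_k\ne0$, the vector $\tilde r_k$ is a positive multiple of $\Gamma r_k$, and
\[
\ln\frac{\|\tilde r_0\|}{\|\tilde r_k\|}=\sum_{j=1}^kd_j(a)\le a\sum_{j=1}^k\ell_j+\ln\frac{\|r_0\|_a}{\|r_k\|_a}.
\]
Suppose $\|r_k\|>\varepsilon\|r_0\|$. Lemma \ref{gain}(ii), with shift zero, gives $\sum_j\ell_j\le2\kappa^+\ln\varepsilon^{-1}$. Also $\|r_0\|_a\le\|r_0\|$ and $\|r_k\|_a^2\ge\|r_k\|^2/(1+a\kappa^+)$. Therefore
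\[
\ln\frac{\|\tilde r_0\|}{\|\tilde r_k\|}\le(1+2a\kappa^+)\ln\varepsilon^{-1}+\frac{a\kappa^+}2\le\Big(1+\frac{6\kappa^+}K\Big)\ln\varepsilon^{-1}.
\]
Thus an $\varepsilon$-approximate solution has been reached once $\|\tilde r_k\|$ has been halved
\[
Q=\big\lfloor(1+6\kappa^+/K)\log_2\varepsilon^{-1}\big\rfloor+1
\]
times.

Group the sweeps into rounds of $J$. Apply Theorem \ref{halve} to $\widetilde H$ and use (\ref{count}). Given the past, each round halves $\|\tilde r_k\|$ with probability at least $R^{-2J}$. So the expected number of rounds is at most $QR^{2J}$. By (\ref{cost}), each round costs at most $JR^2P$, and $P\le2\sqrt{KMR^{15J}}$. The expected cost is therefore at most
\[
2JR^{2J+2}\sqrt{MR^{15J}}\cdot\sqrt K\,Q.
\]
The claim follows from (\ref{sizes}).

\noindent(III): Now Theorem \ref{halve} applies to $H$ itself. All candidates in a round have the same component in the null space of the original $H$, so the restriction to the range does not affect which one is kept. Each round halves the residual and costs at most $R^{2J}\cdot JR^2P$. Hence $\lceil\log_2\varepsilon^{-1}\rceil$ rounds suffice, and (\ref{sizes}) again gives the bound.
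\end{proof}

\begin{corollary}\label{cor}
Let $\kappa\ge3$. The following bounds hold for all systems with $\kappa^+\le\kappa$ and all $\varepsilon\in(0,1/2]$.

(1) There is a random schedule, depending only on $\kappa$, with orders $\kappa^{o(1)}$ and expected cost at most $\kappa^{1/2+o(1)}\ln\varepsilon^{-1}$.

(2) For every $t\ge1$ there is a random schedule, depending only on $t$ and $\kappa$, with orders at most $t$, whose expected cost is
\[
O_c\Big(\big(\kappa t^{-c}+W(\kappa)\sqrt\kappa\,\big)\ln\varepsilon^{-1}\Big)
\]
for every $c>0$. The implied constant depends only on $c$.
\end{corollary}

\begin{proof}
(1): Take $K=\kappa$ in Theorem \ref{main}.

(2): Let $K_t=\exp((\ln t)^{7/6})$. Since $\frac76\cdot\frac56<1$, there is an absolute constant $t_0$ such that $K_t\ge3$ and $W(K_t)\le t$ for $t\ge t_0$. For such $t$ take $K=\min\{K_t,\kappa\}$. The function $W$ is increasing, so the orders are at most $t$. If $K=\kappa$, the expected cost is at most $2W(\kappa)\sqrt\kappa\ln\varepsilon^{-1}$. Otherwise it is at most $2t\kappa K_t^{-1/2}\ln\varepsilon^{-1}$, and $K_t$ grows faster than every power of $t$.

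For $t<t_0$ use only $F_1$. By Lemma \ref{gain}(ii) each step has $d(0)\ge1/(2\kappa)$, so the cost is $O(\kappa\ln\varepsilon^{-1})$. This is within the stated bound, because $t$ is bounded.
\end{proof}

\begin{remark}
Suppose $H=AA^T$ and $x_0$ lies in the range of $A^T$. By (\ref{xupdate}), so does every $x_k-x_*$. An $\varepsilon$-approximate solution then satisfies $\|x_k-x_*\|\le\varepsilon\sqrt{\kappa^+}\,\|x_0-x_*\|$. Thus the iterates approximate the minimum-norm least-squares solution, whether or not $Ax=b$ is consistent.
\end{remark}

\begin{remark}
Let $A$ be symmetric positive definite. A cycle of $t$ conjugate gradient iterations acts on $A^{-1/2}r$ exactly as $F_t$ does with $H=A$. So Corollary \ref{cor} also holds for restarted conjugate gradients, with the error measured in the $A$-norm.
\end{remark}

\subsection{Space and Time Complexity}

Let $N$ be the number of nonzero entries of $A$. A step of order $t$ forms $Hr,\dots,H^tr$, solves a least-squares problem with $t$ unknowns, and updates $x$ and $r$. This takes $O(t(N+n)+t^2m+t^3)$ arithmetic operations. It requires space for $O(t)$ vectors and a $t\times t$ matrix. In Algorithm \ref{alg}, the only vectors passed from one step to the next are $x$ and $r$. Under the schedule of Corollary \ref{cor}(1), the algorithm therefore stores $\kappa^{o(1)}$ vectors and performs, in expectation, at most
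\[
(N+m+n)\,\kappa^{1/2+o(1)}\ln\varepsilon^{-1}
\]
arithmetic operations.

\section*{Final Remarks}

With orders at most $W(\kappa)=\kappa^{o(1)}$, the worst-case cost of CTA has exponent $1$ in $\kappa$ if the order is fixed, and exponent $1/2$ if it varies as in Algorithm \ref{alg}. The trade-off (\ref{fixed}) between restart length and cost is thus a consequence of keeping the restart length constant.

The result is asymptotic. The constants $L_0$ and $C$ are very large, and we do not propose Algorithm \ref{alg} as a competitor to MINRES without restarts. In particular, the theorem gives no improvement for the small orders used in the experiments of \cite{BJK,Kal,PWZ}.

Three questions remain open. First, can orders bounded by an absolute constant give cost $O(\kappa^{1-\delta}\ln\varepsilon^{-1})$ for some $\delta>0$? Second, can $W$ be replaced by a power of $\ln\kappa$? In our proof the main loss comes from the $O(\sqrt L)$ exceptional bands of Lemma \ref{run}. Third, can a deterministic schedule with orders $\kappa^{o(1)}$, fixed in advance, attain the exponent $1/2$? The deterministic method of Theorem \ref{main}(III) does not settle this, because it compares several sequences and discards all but one.

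\end{document}
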